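# The Cost of Simulating Heterogeneous Multivalued Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden neuron with $k$ output levels can be replaced by $k-1$ binary neurons. This paper asks how much can be saved, in acyclic circuits with discrete inputs, when the replacing neurons are multivalued too. If the levels are taken from $\{0,\ldots,k-1\}$ in any order, then $O(\log k)$ monotone $k$-ary neurons per neuron suffice. This is optimal for circuits of at most $k/\log^2k$ neurons. If the levels are increasing but otherwise arbitrary, the factor $k-1$ is asymptotically optimal. For $0<\eta<1$, $k\ge3$ and $z\ge C(\eta)\log k$, there exists a function of polynomially many Boolean inputs that is computed by $z+1$ such neurons and requires more than $(1-\eta)(k-1)z$ nonmonotone $k$-ary neurons, whatever their depth and real weights.

## 1. Introduction

A *$k$-ary neuron* has real weights, thresholds $t_1<\cdots<t_{k-1}$ and output values $c_0,\ldots,c_{k-1}$. It outputs $c_i$ when exactly $i$ thresholds are at most its weighted input sum. Write $\mathbf Z_k=\{0,\ldots,k-1\}$. The neuron is

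- *homogeneous* if $c_i=i$, and *binary* if in addition $k=2$;
- *nonmonotone* if the $c_i$ are arbitrary elements of $\mathbf Z_k$;
- *heterogeneous* if the $c_i$ are arbitrary nondecreasing real numbers.

A *circuit* is an acyclic network of neurons, some of which are designated as outputs. The others are *hidden*. Connections may skip layers, in the upper bounds as well as the lower bounds. The *size* is the number of neurons, and the *depth* is the largest number of neurons on a path. Inputs range over a finite set, so unwanted thresholds can be placed out of reach. We use $\log$ for the logarithm to base 2.

Homogeneous networks were studied by Obradović and Parberry [9] as a model of analog computation with limited precision. Neurons with many thresholds and two output values were studied in [3, 10]. Obradović [8] introduced the nonmonotone and heterogeneous models. He simulated $z$ nonmonotone neurons by $kz$ binary neurons, and stated without proof that $kz$ are needed even if the simulating neurons are homogeneous $k$-ary.

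We show that this statement is false for $k\ge6$, since $z(\lceil\log k\rceil+2)$ homogeneous neurons suffice. However, the construction of [8] also applies to heterogeneous neurons. Our main result is that for them it is asymptotically optimal, leading constant included, when $k\ge3$ and $z/\log k\to\infty$. The lower bound holds even against nonmonotone $K$-ary neurons with $K=2^{o(z)}$. Thus free choice of the output values can save a factor of about $k-1$, while free choice of their order saves at most a factor $O(\log k)$.

Lower bounds for threshold circuits of unrestricted depth usually come from communication complexity [7, 12] or from counting. Neither gives the result directly. Our function of $n$ inputs has randomized communication complexity $O(z\log k+\log n)$ under every partition of the inputs, by the comparison protocol of [7]. It is drawn from a family smaller than the set of functions computed by one binary neuron. Separations between sigmoidal and threshold circuits (see [5] and its references) concern neurons with infinitely many output values. Here the simulating neurons may have more output values than the simulated ones.

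The proof shows that a small simulating circuit would compress the table of output values. It adapts three known ideas. Lemma 6 uses the greedy arguments of inverse Littlewood–Offord theory [6, 13, 14]. The count of scales in Lemma 7 is a variant of Goemans' bound on geometrically decreasing subset sums (see [11]). The last step uses barycentric spanners [1]. The forms we need are proved below.

Section 2 gives the simulations, Section 3 proves the lower bound for heterogeneous circuits, and Section 4 lists what remains open.

## 2. Simulations Between Models

We first record the construction of [8], with its constant neuron removed.

**Theorem 1** *A heterogeneous $k$-ary circuit with $z$ hidden neurons and one homogeneous output neuron can be simulated by a homogeneous $k$-ary circuit of size $(k-1)z+1$ and the same depth.*

**Proof:** A hidden neuron with weighted sum $v$ outputs $c_0+\sum_i(c_i-c_{i-1})[v\ge t_i]$. Compute the $k-1$ indicators by binary neurons. Substitute this expression wherever the neuron is used, and absorb the constant into the thresholds. □

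For nonmonotone neurons the jumps are small integers, and they can be grouped by binary digits. The decomposition of a function with unit jumps into an increasing and a decreasing part is used in hardware in [2].

**Theorem 2** *A nonmonotone $k$-ary circuit of size $z$ can be simulated by a homogeneous $k$-ary circuit of size at most $z(\lceil\log k\rceil+2)$, with one additional layer.*

**Proof:** Let $b=\lceil\log k\rceil$. Write each jump of a neuron as
$$c_i-c_{i-1}=\sum_{l<b}2^l\beta_{il}-2^b\beta_{ib},\qquad\beta_{il}\in\{0,1\}.$$
For $0\le l\le b$, let $g_l$ be the homogeneous neuron with the same weighted sum and with thresholds $\{t_i:\beta_{il}=1\}$. The original output is $c_0+\sum_{l<b}2^lg_l-2^bg_b$. Substitute this expression as before. For each output of the circuit, one more homogeneous neuron reproduces the value of the expression. □

**Theorem 3** *If $1\le z\le k/\log^2k$, then some nonmonotone $k$-ary circuit of size $z$, with one input in $\mathbf Z_k$ and $z$ outputs, cannot be simulated by a homogeneous $k$-ary circuit of size at most $\frac18z\log k$.*

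**Proof:** Such nonmonotone circuits compute all $k^{kz}$ maps $\mathbf Z_k\to\mathbf Z_k^z$. In a homogeneous circuit of size $s$, fix the functions computed by the neurons that precede a given neuron. This neuron then sees $k$ distinct points in dimension at most $s$. Its output is nondecreasing along the order induced on them by some generic linear form.

These orders correspond to the regions cut out by $\binom k2$ hyperplanes, so there are at most $k^{2s}$ of them. Each admits at most $4^k$ nondecreasing functions. Allowing for the choice of outputs, computing all maps requires
$$2s^2\log k+2ks+z\log s\ge kz\log k.$$
If $s\le\frac18z\log k$, the three terms on the left are at most $\frac1{32}$, $\frac14$ and $\frac12$ of the right side. □

## 3. Resource Lower Bounds

Unlike the nonmonotone case, Theorem 1 admits no substantial improvement.

**Theorem 4** *For every $0<\eta<1$ there is a constant $C$ with the following property. If $K\ge k\ge3$ and $z\ge C\log K$, then some function $f:\{0,1\}^n\to\mathbf Z_3$, with $n\le(Kz)^C$, is computed by a heterogeneous $k$-ary circuit of size $z+1$ and depth 2, but by no nonmonotone $K$-ary circuit of size at most $(1-\eta)(k-1)z$.*

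The function compares a number given by the input with a sum of $z$ entries of a random table. A simulating circuit may spread this comparison over many neurons, for example by blocks of digits or by residues. Lemmas 5–9 show that any such scheme has a short description. We then use the description to predict table entries from other entries.

Choose an integer $a\ge10$ large in terms of $\eta$, and then $C$ large in terms of $a$ and $\eta$. Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $C\to\infty$, uniformly in $k,K,z$. An unmarked norm is the maximum norm, and cubes are axis-parallel. Put
$$d=(k-1)z,\quad \lambda=\lceil\log(Kz)\rceil,\quad M=2^{a\lambda},\quad L=d^4\log M,\quad m=M^{10}.$$
Then $L\le M$, $zd^4\le\sqrt M$ and $\log M=o(z)$.

The input has three parts.

- A word $\omega=(\omega_1,\ldots,\omega_z)$ over $\Omega=\{0,1\}^{\lceil\log k\rceil+1}$. Reading $\omega_i$ as a binary number, let $x(\omega_i)=\min(\omega_i,k-1)$. Note that $|\Omega|<4k$.
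- A Boolean array $y$ with rows $0,\ldots,L-1$, each of length $m$. For any integer array of this shape, let $T(y)=\sum_{l,i}2^ly_{l,i}$.
- A number $q$ written with $p=\lceil\log(m+kz)\rceil=o(z)$ bits.

Thus $n\le M^{12}\le(Kz)^C$.

A *table* $R$ assigns a number $R_t\in\mathbf Z_{2^L}$ to each of the $d$ elements of $D=\{1,\ldots,z\}\times\{1,\ldots,k-1\}$. Put $R_{i,0}=0$ and
$$S=T(y)+\sum_{i=1}^z\left(2^Lx(\omega_i)+R_{i,x(\omega_i)}\right)-2^Lq.$$
Let $f_R$ be $0$, $1$ or $2$ according as $S<0$, $S=0$ or $S>0$. The values $2^Lx+R_{i,x}$ increase with $x$. Hence $z$ heterogeneous neurons and one homogeneous output neuron compute $f_R$ in depth 2.

Define
$$Y_\omega=\Big\{y\in\{0,1\}^{L\times m}:\ T(y)+\sum_iR_{i,x(\omega_i)}\equiv0\pmod{2^L}\Big\}.$$
A *solution* is a pair $P=(\omega,y)$ with $y\in Y_\omega$. We identify it with the input obtained by adding the unique $q$ for which $S=0$. A *transversal* is a set containing one position from each row. Every setting of $y$ outside a transversal has exactly one completion in $Y_\omega$.

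Call an integer array $e$ *null* if $T(e)\equiv0\pmod{2^L}$. Identify positions with unit arrays. A *move* is an array $\pi-\pi'$ or $\pm(\pi+\pi'-\pi'')$, where $\pi\ne\pi'$ lie in one row and $\pi''$ lies in the next. In the last row, $\pi''$ is omitted. All moves are null.

**Lemma 5** *Let $I$ be a set of at most $m-2$ positions. A null array $e$ that vanishes on $I$ is a sum of at most $3\|e\|_1$ moves that vanish on $I$.*

**Proof:** At most $\|e\|_1$ moves transfer all entries to a transversal disjoint from $I$, without increasing the $\ell_1$ norm. The lowest nonzero entry is then even, because the array is null. Adding or subtracting $2\pi-\pi''$, a sum of two moves, reduces the norm by at least one. Repeat until the array is zero. □

The next lemma says that a linear map that is concentrated on $Y_\omega$ has approximately small rank on short null arrays. Let
$$\Gamma(B,r)=\{\nu/\nu_0:\ \nu\in\mathbf Z^r,\ \nu_0\in\mathbf Z,\ \|\nu\|<B,\ 0<\nu_0<B\}.$$
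This set has at most $(2B)^{r+1}$ elements.

**Lemma 6** *Let $V$ be a linear map from arrays to $\mathbf R^s$ that sends at least a fraction $2^{-h}$ of $Y_\omega$ into a cube of side 4, where $h$ is an integer. Put $H=2h+5s+1$. Let $B\ge2$ and $\ell\ge1$ be integers with $1000H^3B^2\ell^2\le m$. Then there are a set $I$ of at most $700H^3B^2\ell^2$ positions and a real $s\times r$ matrix $G$, with $r\le H/\log B$, such that every null array $e$ that vanishes on $I$ and has $\|e\|_1\le\ell$ satisfies*
$$\|Ve-G\sigma\|<1\quad\text{for some }\sigma\in\Gamma(B,r).$$

**Proof:** Let $\Lambda(v)=\prod_{j=1}^s\max(0,1-|v_j|/8)$. Consider moves $g_1,g_2,\ldots$ with disjoint supports whose union $I$ has fewer than $m$ positions. Let $\xi_i\in\{0,\pm1\}$ be independent and symmetric, with $\Pr(\xi_i\ne0)=2^{-\|g_i\|_1}\in\{\frac14,\frac18\}$. Define
$$\Psi(v)=\mathbf E\,\Lambda\Big(v+\sum_i\xi_iVg_i\Big).$$
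We claim that
$$\Psi(0)\ge2^{-2h-s}.\tag{1}$$

Choose $y$ uniformly in $Y_\omega$. Its restriction to $I$ is uniform, since $I$ misses a transversal. For each $i$ such that $y+g_i$ or $y-g_i$ is Boolean, make that change independently with probability $\frac12$. Call the result $y'$. Then $y'-y$ is distributed as $\sum\xi_ig_i$. Given their orbit under these changes, $y$ and $y'$ are independent and identically distributed. By Jensen's inequality, both are mapped into the cube with probability at least $2^{-2h}$. In that event $\Lambda(Vy'-Vy)\ge2^{-s}$. This proves (1).

Put $w=3HB\ell$. Start with no moves, so that $\Psi(0)=1$. As long as some move $g$ vanishing on $I$ has
$$\Psi(Vg)<\Big(1-\frac1{4w^2}\Big)\Psi(0),$$
add it to the list. Each step multiplies $\Psi(0)$ by at most $1-1/(32w^2)$. After $23w^2H$ steps we would have $\Psi(0)<2^{-H}$ and $|I|\le621H^3B^2\ell^2<m$, contrary to (1). So the process stops earlier.

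The Fourier transform of $\Lambda$ is nonnegative, and so is the characteristic function of each $\xi_i$. Hence $\Psi(v)/\Psi(0)=\mathbf E\cos\langle\zeta,v\rangle$ for some random vector $\zeta$. It follows that
$$\sqrt{1-\Psi(v)/\Psi(0)}=\Big(\tfrac12\mathbf E\,\big|1-\exp(\mathrm i\langle\zeta,v\rangle)\big|^2\Big)^{1/2}$$
is subadditive in $v$. Therefore $\Psi(Ve)\ge\frac34\Psi(0)$ whenever $e$ is a sum of at most $w$ moves vanishing on $I$. The sum of $\Psi$ over any set of points at mutual distance at least 1 is at most $16^s$, since this holds for every translate of $\Lambda$. By (1), fewer than $2^H$ of these points $Ve$ can have mutual distance at least 1.

Call a list $e_1,\ldots,e_r$ of arrays as in the statement *independent* if the $B^r$ sums $\sum\nu_iVe_i$, with $\nu_i\in\mathbf Z_B$, have mutual distance at least 1. For $r\le H$, Lemma 5 and the preceding paragraph give $B^r<2^H$. So there is no independent list of length $H$, and hence none longer.

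Take a maximal independent list, and let $G$ have columns $Ve_i$. Then $r\le H/\log B$. Appending any array $e$ as in the statement produces two sums at distance less than 1, with different coefficients of $Ve$. Subtract them and divide by the difference of these coefficients. □

From now on, suppose that a nonmonotone $K$-ary circuit of size $s\le(1-\eta)d$ computes $f_R$. Number its neurons in topological order. Lower the thresholds slightly, so that no weighted sum ever equals a threshold. Let $W_jy$ be the direct contribution of $y$ to the sum of neuron $j$.

For a solution $P$, let $F(P)\in\mathbf Z_K^{s+p}$ list the outputs of all neurons and the bits of $q$. Let $\theta_j(P)$ be the index of a threshold nearest to the sum of neuron $j$, and let $\mu_j(P)>0$ be the distance to it. Then
$$\mu_j(P)=|W_jy-\kappa|,\tag{2}$$
where $\kappa$ depends only on $j$, $\omega$, $F(P)$ and $\theta_j(P)$. The *label* of $P$ consists of $F(P)$ and all the numbers $\theta_j(P)$ and $\lfloor\log\mu_j(P)\rfloor$. Labels partition each $Y_\omega$ into classes. It is important that the following bound does not depend on $a$.

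**Lemma 7** *There is an integer $h=O(d\lambda)$ such that, for every $\omega$, at least nine tenths of $Y_\omega$ lies in classes of density at least $2^{-h}$ in $Y_\omega$.*

**Proof:** Fix $\omega$ and $j$, and choose $y$ uniformly in $Y_\omega$. Let $\varepsilon_j$ be least with $\Pr(\mu_j\le\varepsilon_j)\ge1/(20s)$. By (2), the map $W_j/\varepsilon_j$ sends at least a fraction $1/(20sK^{s+p+1})=2^{-O(d\lambda)}$ of $Y_\omega$ into an interval of length 2. Apply Lemma 6 to this map, in dimension one, with $B=2$ and $\ell=3$. We obtain $|I|=O((d\lambda)^3)$ and $r=O(d\lambda)$. Every move vanishing on $I$ has its image within 1 of $G\{0,\pm1\}^r$.

Fix any real $\kappa$. Suppose that $y_0,\ldots,y_b\in Y_\omega$, with $b\ge1$, satisfy
$$|W_jy_0-\kappa|\ge\varepsilon_j,\qquad|W_jy_i-\kappa|\ge8|W_jy_{i-1}-\kappa|\quad(1\le i\le b).$$
The $2^b$ subset sums of $y_1-y_0,\ldots,y_b-y_0$ are null, and their images under $W_j/\varepsilon_j$ have mutual distance at least 1. Group them by their restrictions to $I$. There are at most $(2b+1)^{|I|}$ groups.

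Within a group, the difference from a fixed member is a sum of at most $6bLm$ moves vanishing on $I$, by Lemma 5. Its image is within $6bLm$ of $G\nu$ for an integer vector $\nu$ with $\|\nu\|\le6bLm$. So a group has at most $(12bLm+1)^{r+1}$ members, and
$$2^b\le(13bLm)^{|I|+r+1}.$$
Since $\lambda\le\log M\le d$, this gives $b\le d^{O(1)}$. Consequently, for each $\kappa$, the values $|W_jy-\kappa|\ge\varepsilon_j$ meet at most $d^{O(1)}$ intervals $[2^i,2^{i+1})$.

Discard every $y$ with $\mu_j<\varepsilon_j$ for some $j$. This removes at most a fraction $1/20$. The rest have at most $K^{2s+p}d^{O(s)}=2^{O(d\lambda)}$ labels. For a suitable $h=O(d\lambda)$, those of their classes that have density below $2^{-h}$ cover at most another $1/20$. □

Call a function on $\Omega^z$ *additive* if it has the form $\sum_i\psi_i(\omega_i)$.

**Lemma 8** *If $A\subseteq\Omega^z$ has density at least $\delta>0$, then the additive functions that vanish on $A$ form a space of dimension at most $|\Omega|\ln(1/\delta)$.*

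**Proof:** Let $n_i$ be the largest number of different $i$th letters among words of $A$ that share their first $i-1$ letters. Then $\prod n_i\ge|A|$.

Encode words by the indicator vectors of their $z$ letters. For each $i$ there are $n_i-1$ differences of encoded words of $A$ that vanish before block $i$ and are independent in block $i$. Hence the restrictions of additive functions to $A$ form a space of dimension at least $1+\sum(n_i-1)$. The full space has dimension $1+z(|\Omega|-1)$. The difference is at most
$$\sum_i(|\Omega|-n_i)\le|\Omega|\sum_i\ln\frac{|\Omega|}{n_i}\le|\Omega|\ln\frac1\delta.\qquad□$$

We can now extract everything that is needed from the circuit.

**Lemma 9** *There are a map $\gamma:\mathbf Z_{2^L}\to\mathbf R^s$ that is linear in the $d^4$ base-$M$ digits of its argument, integers $r=O(d/a)$ and $u\le s+r+o(d)$, and a number $\Delta=2^{O(d\log M)}$ with the following properties.*

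*(a) Every cube of side 1 contains $\gamma(N)$ for at most $\Delta$ numbers $N$.*

*(b) There are a real $s\times r$ matrix $G$ and a map $\phi:\mathbf Z_{2^L}\to\mathbf Q^r$ with $\|\gamma(N)-G\phi(N)\|\le\Delta$ for all $N$. The map $\phi$ belongs to a family of at most $2^{2(r+1)L}$ maps that depends only on $r,M,L$.*

*(c) For every $j$ there are an integer matrix $U^j$ with rows $U^j_t\in\mathbf Z^u$, $t\in D$, and a vector $\alpha^j\in\mathbf R^u$ such that $\|U^j_t\|\le\Delta$ and $|\gamma_j(R_t)-U^j_t\alpha^j|\le\Delta$ for all $t$.*

**Proof:** Choose $\omega^0$ uniformly in $\Omega^z$, and $y^0$ uniformly in $Y_{\omega^0}$. Independently, choose a uniform transversal $\tau$. Put $P^0=(\omega^0,y^0)$ and $V_j=W_j/\mu_j(P^0)$. For each $\omega$, let $P^\omega=(\omega,y^\omega)$ be the solution in which $y^\omega$ agrees with $y^0$ outside $\tau$. We require four events.

First, the class $X$ of $y^0$ should have density at least $2^{-h}$. By Lemma 7 this fails with probability at most $0.1$. By (2), $VX$ lies in a cube of side 4. When the event holds, apply Lemma 6 with $B=M$ and $\ell=M^2$. Here $H=O(d\lambda)\le M$. We obtain $I$ and $G$ depending only on $P^0$, with
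$$|I|\le700M^9,\qquad r\le H/(a\lambda)=O(d/a).$$

Second, $\tau$ should miss $I$. Given any $P^0$ satisfying the first event, this fails with probability at most $|I|/m\le0.1$.

Third, at least half of the $2^L$ Boolean patterns on $\tau$ should occur in $X$. A uniform element of $X$ has entropy at least $Lm-L-h$. Shearer's inequality [4] says that if each position belongs to a random set with probability $1/m$, then the restriction to that set has, on average, at least $1/m$ of the total entropy. The entropy on $\tau$ therefore falls short of $L$ by at most $(L+h)/m$ on average. By Markov's inequality, the shortfall exceeds 1 with probability at most $0.1$.

Fourth, each of the sets
$$A_j=\{\omega:\ \theta_j(P^\omega)=\theta_j(P^0),\ \mu_j(P^\omega)\le\mu_j(P^0)\}$$
should have density at least $\delta=1/(10sK)$. Condition on $\tau$ and on $y^0$ outside $\tau$. This fixes all $P^\omega$ and leaves $\omega^0$ uniform. For given $j$ and a given value of $\theta_j$, the failing choices of $\omega^0$ all belong to the set $A_j$ of the failing choice with largest $\mu_j$. So they have density less than $\delta$, and the event fails with probability at most $sK\delta=0.1$.

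Fix a choice for which all four events hold, and put $\Gamma=\Gamma(M,r)$. Every null array $e$ supported on $\tau$ with $\|e\|_1\le M^2$ satisfies
$$\|Ve-G\sigma\|<1\quad\text{for some }\sigma\in\Gamma.\tag{3}$$

Let $\operatorname{bin}(N)$ be the Boolean array supported on $\tau$ with $T=N$. Let $\operatorname{dig}(N)$ be the array supported on $\tau$ that has the base-$M$ digits of $N$ in rows $0,\log M,2\log M,\ldots$, and zeros elsewhere. It also has $T=N$, and its $\ell_1$ norm is at most $d^4M$. Arguments are read modulo $2^L$. Define
$$\gamma(N)=V\operatorname{dig}(N).$$
The null arrays used below have $\ell_1$ norm at most $L+2zd^4M\le M^2$, so (3) applies to them.

*Property (a).* Call $N'$ *isolated* if $\operatorname{bin}(N')$ agrees on $\tau$ with some $y\in X$. Replacing this pattern by $\operatorname{bin}(N'')$, with $N''\ne N'$ and all other inputs unchanged, makes $S$ nonzero. Some neuron therefore changes its output. The sum of the first such neuron $j$ changes only through $W_jy$, and it changes by at least $\mu_j(\omega^0,y)>\mu_j(P^0)/2$. Hence
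$$\|V\operatorname{bin}(N')-V\operatorname{bin}(N'')\|>\tfrac12.\tag{4}$$

Suppose that $\gamma$ maps a set $\mathcal N$ into a cube of side 1. At least half of all numbers are isolated. So there is an $N_0$ such that $N+N_0$ is isolated for at least half of the $N\in\mathcal N$. Apply (3) to $\operatorname{bin}(N+N_0)-\operatorname{bin}(N_0)-\operatorname{dig}(N)$. It shows that the points $V\operatorname{bin}(N+N_0)$ lie in $|\Gamma|$ cubes of side 3. By (4), $|\mathcal N|\le2\cdot6^s|\Gamma|=2^{O(d\log M)}$.

*Property (b).* For $0\le i<d^4$, apply (3) to $M\operatorname{dig}(M^i)-\operatorname{dig}(M^{i+1})$, obtaining $\sigma_i\in\Gamma$. Note that $\operatorname{dig}(M^{d^4})=0$. Put
$$\phi_{d^4}=0,\qquad\phi_i=(\phi_{i+1}+\sigma_i)/M.$$
Downward induction gives $\|\gamma(M^i)-G\phi_i\|\le1$. If $N$ has digits $N_i$, let $\phi(N)=\sum N_i\phi_i$. Then $\|\gamma(N)-G\phi(N)\|\le d^4M$. The map $\phi$ is determined by the $\sigma_i$, for which there are at most $(2M)^{(r+1)d^4}\le2^{2(r+1)L}$ choices.

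*Property (c).* Apply (3) to
$$y^\omega-y^0+\sum_i\Big(\operatorname{dig}(R_{i,x(\omega_i)})-\operatorname{dig}(R_{i,x(\omega^0_i)})\Big),$$
obtaining $\sigma^\omega\in\Gamma$. Thus $\sum_i\gamma_j(R_{i,x(\omega_i)})$ is within 1 of $G_j\sigma^\omega-V_jy^\omega$ plus a constant. For $\omega\in A_j$, the definition of $A_j$ shows that $V_jy^\omega$ is within 1 of a fixed affine function of $F(P^\omega)$ and the bits of $\omega$.

Form a matrix $Q$ with one row for each $\omega\in A_j$. The row lists, in order,

1. the $d$ indicators $[x(\omega_i)=b]$, for $(i,b)\in D$;
2. the bits of $\omega$ and the constant 1;
3. the $s+p+r$ entries of $F(P^\omega)$ and $\sigma^\omega$.

Since $\gamma(0)=0$, we have shown that $\|Qv\|\le2$ for a vector $v$ whose first $d$ coordinates are the $\gamma_j(R_t)$.

The columns of the first two kinds are additive functions, and they are linearly independent on $\Omega^z$. Indeed, consider an affine function of the bits of $\omega_i$ that depends only on $x(\omega_i)$. It is constant on the half cube where the leading bit is 1. It takes the same value at $\omega_i=k-1$, whose leading bit is 0. So it is constant.

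Lemma 8 now gives
$$\dim\ker Q\le s+p+r+4k\ln(1/\delta)=s+r+o(d).$$
Let $u$ be the integer part of this bound.

Multiply each row of $Q$ by the denominator of $\sigma^\omega$. The resulting matrix $Q'$ has $O(d)$ columns and integer entries of absolute value at most $M^2$, and $\|Q'v\|\le2M$. Its minors are integers of absolute value at most $2^{O(d\log M)}$. Apply Cramer's rule to a maximal nonsingular submatrix. It gives a basis of $\ker Q'$ consisting of integer vectors, and a vector $v'$ with $Q'v'=Q'v$, all of norm at most $2^{O(d\log M)}$.

Let the columns of $U^j$ be the first $d$ coordinates of the basis vectors, padded with zero columns. Expanding $v-v'$ in the basis gives $\alpha^j$. □

**Proof of Theorem 4:** We count the tables $R$ for which $f_R$ has a circuit of size $s\le(1-\eta)d$. Apply Lemma 9 to such a table. By the choice of $a$ and $C$,
$$1/a\le\eta/8,\qquad r+1\le\eta^2d/256,\qquad r+u\le(1-\eta/2)d.\tag{5}$$

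We first measure how much each coordinate of $\gamma$ reveals about its argument. Let $E_j\subseteq\mathbf Z_{2^L}$ be a largest set on which $\lfloor\gamma_1\rfloor,\ldots,\lfloor\gamma_{j-1}\rfloor$ are constant and the values of $\gamma_j$ are mutually at least $s$ apart.

The map $(N_1,\ldots,N_s)\mapsto\sum_i\gamma(N_i)$ is injective on $\prod_iE_i$. To see this, take the first $j$ at which two tuples differ, and compare the $j$th coordinates of their images. The $j$th terms differ by at least $s$, while each later pair of terms differs by less than 1. The image is determined by the sum of the $s$ digit vectors, which has at most $(sM)^{d^4}$ values. Since $\log s\le\lambda$,
$$\sum_j\log|E_j|\le d^4\log(sM)\le(1+\eta/8)L.\tag{6}$$

Let $J\subseteq\{1,\ldots,s\}$, and prescribe an interval of length $O(d\Delta)$ for each $j\in J$. The number of $N$ for which every $\gamma_j(N)$, $j\in J$, lies in its interval is at most
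$$2^{O(d^2\log M)}\prod_{j\notin J}|E_j|.\tag{7}$$
Indeed, choose the integers $\lfloor\gamma_j(N)\rfloor$ in order. For $j\in J$ there are $O(d\Delta)$ choices. For $j\notin J$ there are at most $|E_j|$ choices in each residue class modulo $s+1$. When all have been chosen, Lemma 9(a) leaves at most $\Delta$ numbers.

Next we select entries of the table to be predicted from the others. Put
$$\rho^j_t=(\phi(R_t),U^j_t)\in\mathbf Q^{r+u}.$$
Choose a uniform subset $Z\subseteq D$ of size $\lceil\eta d/4\rceil$. Let $\mathcal B_j$ be the set of linear combinations of the $\rho^j_{t'}$, $t'\notin Z$, with coefficients in $[-1,1]$. For $t\in Z$, let $J_t=\{j:\rho^j_t\in\mathcal B_j\}$.

Every finite family in $\mathbf R^{r+u}$ has at most $r+u$ members that generate all its members with coefficients in $[-1,1]$. A basis of its span of maximal volume, chosen from the family, has this property by Cramer's rule.

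Choose $t$ uniformly in $Z$, and condition on the set $(D\setminus Z)\cup\{t\}$. It has at least $(1-\eta/4)d$ elements, and $t$ is uniform among them. Apply the preceding observation to the vectors $\rho^j$ indexed by this set. Unless $t$ indexes one of the selected members, $j\in J_t$. By (5),
$$\Pr(j\notin J_t)\le\frac{1-\eta/2}{1-\eta/4}\le1-\frac\eta4.$$
Together with (6), this shows that some $Z$ satisfies
$$\sum_{t\in Z}\ \sum_{j\notin J_t}\log|E_j|\le(1-\eta/8)|Z|L.\tag{8}$$

Fix this $Z$. The *description* of $R$ consists of $s,r,u,\phi$, the matrices $U^j$, the sets $Z$ and $J_t$, and the entries $R_t$ with $t\notin Z$. The matrices have at most $d^3$ entries in all, of $O(d\log M)$ bits each, so they take $O(L)$ bits. By Lemma 9(b) and (5), the number of possible descriptions is at most
$$2^{(d-|Z|)L+\eta^2dL/128+O(L)}.\tag{9}$$

A description determines the sets $\mathcal B_j$. For each $t\in Z$ it therefore determines
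$$\mathcal C_t=\{N\in\mathbf Z_{2^L}:\ (\phi(N),U^j_t)\in\mathcal B_j\text{ for all }j\in J_t\},$$
and this set contains $R_t$.

To bound its size, consider the linear form $(v,v')\mapsto G_jv-v'\alpha^j$. By Lemma 9(b,c), its absolute value is at most $2\Delta$ on every $\rho^j_{t'}$, and hence at most $2d\Delta$ on $\mathcal B_j$. For $N\in\mathcal C_t$ and $j\in J_t$, it follows that
$$|\gamma_j(N)-U^j_t\alpha^j|\le(2d+1)\Delta.$$
The real numbers in $G$, $\gamma$ and $\alpha^j$ are used only for this estimate and need not be described. By (7) and (8), every description that occurs is shared by at most
$$\prod_{t\in Z}|\mathcal C_t|\le2^{(1-\eta/8)|Z|L+O(L)}$$
tables.

Multiply by (9) and use $|Z|\ge\eta d/4$. For large $C$, the number of tables that admit a circuit of size at most $(1-\eta)d$ is at most
$$2^{dL-\eta^2dL/32+\eta^2dL/128+O(L)}\le2^{dL-\eta^2dL/64}.$$
There are $2^{dL}$ tables, so almost all of them admit no such circuit. □

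**Corollary 10** *Consider heterogeneous $k$-ary circuits with Boolean inputs, $z$ hidden neurons and one homogeneous output neuron, where $k\ge3$. As $z/\log k\to\infty$, the worst-case size of a smallest simulating nonmonotone $k$-ary circuit is $(1+o(1))(k-1)z$. The same holds for simulation by homogeneous $k$-ary circuits.*

**Proof:** Homogeneous neurons are a special case of nonmonotone neurons. Theorem 1 gives the upper bound. The functions $f_R$ of Theorem 4, with $K=k$, give the lower bound. □

## 4. Conclusions

The two extensions of the homogeneous model proposed in [8] have very different costs. Nonmonotone neurons can be removed with a logarithmic overhead in $k$. For $k\ge3$ and $z$ large compared with $\log k$, heterogeneous neurons can require asymptotically one simulating neuron per threshold. Additional depth, large weights and nonmonotone transfer functions do not reduce this cost.

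Some assumption relating $z$ to $K$ is necessary in Theorem 4. If $K\ge3k^z$, then $z$ neurons can compute the numbers $x(\omega_i)$, and one nonmonotone neuron with three intervals for each of their joint values can compute $f_R$.

The table in Theorem 4 is found by counting, and an explicit table with polynomially many bits would be of interest. The proof also uses acyclicity, so it does not cover recurrent networks. Finally, it remains open whether the logarithmic overhead of Theorem 2 is necessary when $z$ is much larger than $k$.

## References

[1] B. Awerbuch and R. Kleinberg, Online Linear Optimization and Adaptive Routing, *J. Comput. System Sci.* **74** (2008), pp. 97–114.

[2] C. Berganski, F. Jentzsch and M. Platzner, Compiling Multi-Threshold Operators for Quantized Non-Monotonic and Fine-Granular Activations in Custom-Tailored DNN Accelerators, arXiv:2610.21825 (2026).

[3] V. Bohossian and J. Bruck, Multiple Threshold Neural Logic, *Advances in Neural Information Processing Systems* **10** (1997).

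[4] F.R.K. Chung, R.L. Graham, P. Frankl and J.B. Shearer, Some Intersection Theorems for Ordered Sets and Graphs, *J. Combin. Theory Ser. A* **43** (1986), pp. 23–37.

[5] J. Li, D. Reichman, R. Williams and T. Wu, New Gate, Weight and Wire Complexity Bounds for Sigmoid Neural Networks, arXiv:2611.21910 (2026).

[6] H. Nguyen and V. Vu, Optimal Inverse Littlewood–Offord Theorems, *Adv. Math.* **226** (2011), pp. 5298–5319.

[7] N. Nisan, The Communication Complexity of Threshold Gates, in *Combinatorics, Paul Erdős is Eighty*, Vol. 1, 1993, pp. 301–315.

[8] Z. Obradović, Computing with Nonmonotone Multivalued Neurons, *Multiple-Valued Logic* **1** (1996).

[9] Z. Obradović and I. Parberry, Computing with Discrete Multivalued Neurons, *J. Comput. System Sci.* **45** (1992), pp. 471–492.

[10] S. Olafsson and Y.S. Abu-Mostafa, The Capacity of Multilevel Threshold Functions, *IEEE Trans. Pattern Analysis and Machine Intelligence* **10** (1988), pp. 277–281.

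[11] T. Radzik, Newton's Method for Fractional Combinatorial Optimization, *Proc. 33rd IEEE Symp. Foundations of Computer Science* (1992), pp. 659–669.

[12] V.P. Roychowdhury, A. Orlitsky and K.-Y. Siu, Lower Bounds on Threshold and Related Circuits via Communication Complexity, *IEEE Trans. Inform. Theory* **40** (1994), pp. 467–474.

[13] T. Tao and V. Vu, Inverse Littlewood–Offord Theorems and the Condition Number of Random Discrete Matrices, *Ann. of Math.* **169** (2009), pp. 595–632.

[14] T. Tao and V. Vu, A Sharp Inverse Littlewood–Offord Theorem, *Random Structures Algorithms* **37** (2010), pp. 525–539.
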